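# A Discrepancy Law for Federated Offline Policy Optimization Over Batch Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated offline reinforcement learning is credited with two statistical benefits: pooling the data of $N$ clients gives a linear speedup, and diverse behavior policies improve coverage. Existing guarantees quantify the first and treat coverage as a given constant. This work determines how large the two benefits can be together when the clients' stationary behavior policies are fixed in advance and the tabular MDP, including its initial distribution, is worst case. With $S$ decision states, $A$ actions, effective horizon $H\ge2S$ and $N<A^S$ clients, the best federation needs $\Theta(H^{S+1-D}/\epsilon^2)$ logged transitions per client for accuracy $\epsilon<1/64$, with constants depending only on $S$ and $A$. The number $D$ is a one-sided combinatorial discrepancy. For two actions it has order $\sqrt N$ when $2\le N\le S$, and order $\sqrt{S\log(2N/S)}$ for larger $N$. For three or more actions it lies between $\lfloor\log_AN\rfloor$ and $\log_{A-1}N$. The proof compares every MDP with a mixture of slow combination locks, which also gives the exact worst-case coverage constant of every federation. In contrast, under a uniform initial distribution, no federation of at most $A^S/2$ clients improves the worst-case coverage of one uniformly random client by more than a constant factor.

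## 1 Introduction

In federated offline reinforcement learning (RL), several clients log transitions from a common environment, each with its own behavior policy, and then learn one policy without further interaction. Shen et al. (2023) proposed the algorithm FedOPO for this setting. With $N$ clients holding $M$ transitions each, their guarantee has statistical error $\tilde{\mathcal O}(1/\sqrt{NM})$. It assumes that the *average* of the clients' visitation distributions covers every policy up to a constant $C_d$.

Shen et al. also argue, in their Remark 1 and in the discussion of their experiments, that a larger and more diverse federation has better coverage. Their theorems do not measure this effect, because $C_d$ is held fixed as $N$ grows. Yet $C_d$ is produced by the behavior policies, so the true dependence on $N$ could be much better than linear. We ask how much better it can be, over all behavior policies and all learning algorithms.

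We answer this question for tabular problems in which the behavior policies are stationary and fixed before the environment is chosen. For fixed numbers of states and actions and $N<A^S$, the best possible speedup is $\Theta(H^D)$, where $H$ is the effective horizon. The exponent $D$ is the value of a finite max-min-max problem. With two actions, it is a one-sided version of the discrepancy in Spencer's "six standard deviations" theorem.

### 1.1 Related works

The closest earlier work falls into three groups.

**Federated offline RL.** Centralized offline RL has sharp rates in terms of a coverage coefficient (Rashidinejad et al., 2021; Li et al., 2024). Shen et al. (2023) impose coverage on the client average. Woo et al. (2024) obtain linear speedup when this average covers only an optimal policy. Kallus et al. (2021) study efficient evaluation from several given logging policies. These works take the quality of the data as an input. In an online personalized setting, Woo et al. (2026) study the exploration supplied by diverse rewards, under an assumption on the instance.

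**Passive data collection.** The work closest to ours is Xiao et al. (2022). Using the combination lock of Whitehead (1991), they show that a logging policy fixed in advance needs about $A^{\min(S,H)}$ episodes. Their revised version withdraws an earlier claim that the uniform policy is nearly optimal, and allows logging by mixtures with arbitrarily many components. Li et al. (2021) enumerate all stationary deterministic policies to make the number of episodes independent of the horizon. These results do not say what a limited number of behavior policies can achieve, and the lower bound stops growing once the horizon exceeds $S$. The qualitative advantage of consistent behavior over per-step randomization is familiar from online exploration (Osband et al., 2016).

**Discrepancy, codes and random walks.** We use the theorem of Spencer (1985), also proved by Gluskin (1989), and the standard random construction of covering codes (Cohen et al., 1997). Our comparison with locks starts from the loop-erased expansion of the Green function (Lawler and Limic, 2010, Chapter 9). Its key inequality is a form of positive association for Poisson loop ensembles, for which see Le Jan (2011). The statistical arguments use robust dynamic programming (Iyengar, 2005), the total variance technique (Azar et al., 2013) and Le Cam's method (Tsybakov, 2009).

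### 1.2 Main contributions

All results concern tabular MDPs and stationary behavior policies chosen without knowledge of the MDP.

**C1) The exact limit of the speedup.** For $H\ge2S$ and every $N<A^S$, we show that the optimal horizon exponent of the per-client sample complexity is $S+1-D$ (Theorem 3). The lower bound holds for every algorithm, with unlimited communication. We also determine the order of $D$ (Theorem 4). With two actions and $2\le N\le S$, the speedup is $H^{\Theta(\sqrt N)}$. With three or more actions its exponent is only logarithmic in $N$.

**C2) A characterization of every federation.** We give a closed formula for the worst-case coverage constant of any $N$ behavior policies (Theorem 1). We also bound their minimax error by an explicit quantity. This bound is tight up to a factor $\mathcal O(S^2\sqrt{\log(SA)})$ whenever the quantity exceeds $H/\sqrt M$ (Theorem 2).

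**C3) Limits of two routes to coverage.** Remark 1 of Shen et al. (2023) suggests drawing behavior policies at random, or relying on an exploratory initial distribution. We bound the coverage that the first route can give (Proposition 1). For the second, with a uniform initial distribution and $H\ge S$, we show that their one-step coverage bound is optimal up to a constant for all $N\le A^S/2$ (Proposition 2).

## 2 Preliminaries

Fix integers $S\ge1$ and $A\ge2$ and a discount factor $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$. We consider MDPs with decision states $[S]=\{1,\dots,S\}$, each with action set $[A]$, and two absorbing terminal states $\top$ and $\bot$. Each terminal state has a single action, with reward $1$ at $\top$ and $0$ at $\bot$. The transitions $\mathcal P(\cdot|s,a)$, the rewards $r(s,a)\in[0,1]$ and the initial distribution $\rho$ on $[S]$ are arbitrary. Only the transitions are unknown to the learner. We call this class $\mathfrak M$.

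The visitation measure and the normalized return of a policy $\pi$ are
$$
d_\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_\pi(s_k=s,a_k=a),\qquad J(\pi)=\mathbb E_{d_\pi}[r].
$$
We write $d_\pi(s)$ for the state marginal and $J^*$ for the optimal return.

A deterministic policy is a vector $\pi\in[A]^S$. Given such a policy, let $Q(s,s')=\mathcal P(s'|s,\pi_s)$ for $s,s'\in[S]$, and let $\tau_z$ be the hitting time of $z\in[S]$. Define
$$
G_z=(I-\gamma Q)^{-1}(z,z)\in[1,H],\qquad h_z=\mathbb E_\pi[\gamma^{\tau_z}].
$$
Splitting trajectories at their first visit to $z$ gives
$$
d_\pi(z)=h_zG_z/H. \tag{1}
$$

## 3 Coded Federations and Their Hard Instances

This section states the data collection problem, reduces it to a combinatorial one, and then gives the algorithm.

### 3.1 Federated data collection

We use the sampling model of Shen et al. (2023).

**Assumption 1** (logged data). *A design is a tuple $\beta=(\beta^1,\dots,\beta^N)$ of stationary policies that does not depend on the MDP. Client $n$ holds $M$ transitions $(s,a,s')$ with $(s,a)\sim d^n:=d_{\beta^n}$ and $s'\sim\mathcal P(\cdot|s,a)$. All $NM$ transitions are independent.*

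Let $\bar d=\frac1N\sum_nd^n$. The coverage constant and its worst case are
$$
C_d=\sup_\pi\|d_\pi/\bar d\|_\infty,\qquad \mathcal C(\beta)=\sup_{\mathfrak M}C_d,
$$
where $\pi$ ranges over stationary policies and $0/0=0$. By continuity, restricting $\pi$ to the tabular softmax class of Shen et al. gives the same constant.

The *minimax error* $\mathcal E(\beta,M)$ is the infimum of all $\epsilon$ for which some algorithm achieves $J^*-J(\hat\pi)\le\epsilon$ with probability at least $3/4$ on every MDP in $\mathfrak M$. The algorithm may see all the data, the client labels and $\beta$. The *sample complexity of $N$ clients* is
$$
M_N(\epsilon)=\min\{M:\ \mathcal E(\beta,M)\le\epsilon\text{ for some design }\beta\text{ with }N\text{ clients}\}.
$$
Linear speedup means that $M_1(\epsilon)/M_N(\epsilon)$ has order $N$.

### 3.2 Reduction to slow locks

A *lock* $\ell=(\pi,R,t)$ consists of a target $\pi\in[A]^S$, a nonempty set $R=\{s_1<\dots<s_k\}\subseteq[S]$, and dwell times $t_s\in[1,H)$ for $s\in R$. It describes an MDP that starts at $s_1$. At $s\in R$, action $\pi_s$ advances to the next state of $R$ with probability
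$$
q_s=(1/t_s-1/H)/\gamma\in(0,1]
$$
and otherwise stays at $s$. Advancing from $s_k$ is called *exiting*. Exiting and all non-target actions lead to terminal states.

Write the odds against action $a$ as
$$
o^n_s(a)=\frac{1-\beta^n(a|s)}{\beta^n(a|s)}\in[0,\infty],
$$
and define
$$
h(\ell)=\prod_{s\in R}\Big(1-\frac{t_s}H\Big),\qquad
\Phi_n(\ell)=\prod_{s\in R}\frac1{1+t_s\,o^n_s(\pi_s)},\qquad \Phi(\ell)=\sum_{n=1}^N\Phi_n(\ell).
$$
Suppose a client enters $s$ and plays the target action with probability $p=1/(1+o)$. Its discounted number of uses of that action is $p/(1-\gamma p(1-q_s))=t_s/(1+t_so)$. Since $\gamma q_st_s=1-t_s/H$, client $n$ exits with discounted probability $h(\ell)\Phi_n(\ell)$, and
$$
d^n(s_k,\pi_{s_k})\,q_{s_k}=\frac{h(\ell)\Phi_n(\ell)}{\gamma H},\qquad
\frac{d^n(s_k,\pi_{s_k})}{d_\pi(s_k)}=\Phi_n(\ell). \tag{2}
$$

A general MDP has branches and cycles. The next lemma shows that these never make it harder to cover than a mixture of locks. The same mixture works for all clients.

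**Lemma 1.** *Fix an MDP in $\mathfrak M$, a deterministic policy $\pi$ and a state $z\in[S]$ with $h_z>0$. There is a random set $R$, with $z\in R\subseteq[S]$, such that every stationary behavior policy $\beta^n$ satisfies*
$$
d^n(z,\pi_z)\ \ge\ d_\pi(z)\;\mathbb E\prod_{s\in R}\frac1{1+G_s\,o^n_s(\pi_s)}.
$$

For learning, the lock must also have a value comparable to the importance $h_z$ of the state.

**Lemma 2.** *In the setting of Lemma 1, every design admits a lock $\ell$ with*
$$
h(\ell)\ge\frac{h_z}{16S}\qquad\text{and}\qquad\Phi(\ell)\le\frac{4\sum_nd^n(z,\pi_z)}{d_\pi(z)}.
$$

### 3.3 A max-min-max reformulation

At a state with dwell time of order $H$, a uniformly random client loses a factor of order $H$. A client that favors one action by a factor $H^u$, with $u\in[0,1]$, loses $H^{1-u}$ if that action is the target and $H^{1+u}$ otherwise. Each client therefore places a bet at each state.

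A *word* is a pair $w=(c,u)\in[A]^S\times[0,1]^S$ of favored actions and stakes. Its score on a target $\pi$ is
$$
\langle w,\pi\rangle=\sum_{s=1}^Su_s\chi_s,\qquad \chi_s=\begin{cases}+1,&\pi_s=c_s,\\-1,&\pi_s\ne c_s.\end{cases}
$$
Define
$$
D=D(N,S,A)=\max_{w^1,\dots,w^N}\ \min_{\pi\in[A]^S}\ \max_{n\le N}\ \langle w^n,\pi\rangle. \tag{3}
$$
For $A=2$ this is the one-sided discrepancy
$$
D=\max_{Y\in[-1,1]^{N\times S}}\ \min_{\sigma\in\{\pm1\}^S}\ \max_{n\le N}\,(Y\sigma)_n. \tag{4}
$$
Clearly $D(1,S,A)=0$. A score above $S-1$ requires $\pi=c$, so $D\le S-1$ whenever $N<A^S$.

Given optimal words $(c^n,u^n)$ in (3), the *coded design* consists of the softmax policies
$$
\beta^n(a|s)\ \propto\ L^{\,u^n_s\mathbf 1\{a=c^n_s\}},\qquad L=B/S,\qquad B=(A-1)H. \tag{5}
$$

**Lemma 3.** *(i) For every behavior policy $\beta^n$ and every $t\ge1$, there is a word $w^n$ such that*
$$
\prod_{s=1}^S\big(1+t\,o^n_s(\pi_s)\big)\ge t^{\,S-\langle w^n,\pi\rangle}\qquad\text{for all }\pi\in[A]^S.
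$$
*(ii) Let $H\ge S$. In the coded design, every target $\pi$ has a client $n$ such that, for all locks $\ell$ with target $\pi$,*
$$
\prod_{s=1}^S\big(1+Ho^n_s(\pi_s)\big)\le e\,S^DB^{S-D}\qquad\text{and}\qquad\frac{h(\ell)}{\Phi_n(\ell)}\le e^2\,4^{-S}S^DB^{S-D}.
$$

### 3.4 Algorithm development

The learner is pessimistic value iteration on pooled counts. It uses one round of communication and does not need to know the behavior policies. Let $\mathrm{Hel}^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$ and $\iota=(S+2)\ln(4SA(S+2)/\delta)$.

**Algorithm 1** Pessimistic planning from federated counts

1. Each client uploads the number of occurrences of each triple $(s,a,s')$ in its data.
2. The server forms the pooled counts $m(s,a)$ and the empirical kernel $\hat{\mathcal P}$.
3. It sets $\mathcal U(s,a)=\{q:\ m(s,a)\,\mathrm{Hel}^2(q,\hat{\mathcal P}(\cdot|s,a))\le\iota\}$. This is the whole simplex if $m(s,a)=0$.
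4. With $W(\top)=1$ and $W(\bot)=0$, it solves $W(s)=\max_a\{r(s,a)/H+\gamma\min_{q\in\mathcal U(s,a)}q\cdot W\}$.
5. It returns a policy $\hat\pi$ that attains these maxima.

## 4 Theoretical Results

We first characterize an arbitrary design and then optimize over designs. Assumption 1 is in force throughout. The proofs are in the supplementary material.

### 4.1 General result for any federation

**Theorem 1.** *Every design satisfies*
$$
\frac1{\mathcal C(\beta)}=\min_{\pi\in[A]^S}\ \frac1N\sum_{n=1}^N\ \prod_{s=1}^S\frac1{1+H\,o^n_s(\pi_s)}. \tag{6}
$$

A large coverage constant need not make learning hard, since the poorly covered states may be irrelevant. The quantity that governs learning is
$$
\epsilon^\star(\beta,M)=\sup_{\ell}\ \min\bigg\{h(\ell),\ \sqrt{\frac{H\,h(\ell)}{M\,\Phi(\ell)}}\bigg\}.
$$

**Theorem 2.** *Fix any design and any $M\ge1$.*

*(i) On every MDP in $\mathfrak M$, with probability at least $1-\delta$, Algorithm 1 satisfies*
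$$
J^*-J(\hat\pi)\le72\,S\sqrt{S\iota}\ \epsilon^\star(\beta,M).
$$
*(ii) For every lock $\ell$, with $\Psi(\ell)=\sum_n\Phi_n(\ell)(1+H\Phi_n(\ell))$,*
$$
\mathcal E(\beta,M)\ge\frac1{32}\min\bigg\{h(\ell),\ \sqrt{\frac{H\,h(\ell)}{M\,\Psi(\ell)}}\bigg\}.
$$
*In particular, if $\epsilon^\star>H/\sqrt M$, then $\epsilon^\star/46\le\mathcal E(\beta,M)\le\mathcal O\big(S^2\sqrt{\log(SA)}\big)\,\epsilon^\star$.*

**Remark 1** (the excluded regime). *The condition $\epsilon^\star>H/\sqrt M$ cannot simply be dropped. If the clients run all $A^S$ deterministic policies, the server can select the one with the highest average logged reward. By Hoeffding's inequality its error is $\mathcal O(\sqrt{S\log A/M})$, with no dependence on $H$. This also explains the restriction $N<A^S$ below.*

### 4.2 Optimal speedup

**Theorem 3.** *Let $H\ge2S$ and $1\le N<A^S$, and let $D$ be given by (3). Then*
$$
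H^{S-D}\ \le\ \inf_\beta\mathcal C(\beta)\ \le\ eN S^D\big((A-1)H\big)^{S-D}. \tag{7}
$$
*There are absolute constants $c_1,c_2>0$ such that, for all $0<\epsilon<1/64$,*
$$
\frac{c_1}{N(2S)^{S+1-D}}\ \le\ \frac{\epsilon^2M_N(\epsilon)}{H^{S+1-D}}\ \le\ c_2\,S^{D+4}\log(SA)\,\frac{(A-1)^{S-D}}{4^S}. \tag{8}
$$
*If $\epsilon<2^{-S-5}$, the left side of (8) can be replaced by $c_1/(N4^S)$. The upper bounds are attained by the coded design and Algorithm 1.*

Thus $M_N(\epsilon)=\Theta(H^{S+1-D}/\epsilon^2)$, and the optimal speedup is $\Theta(H^D)$, with constants depending only on $S$ and $A$. The next theorem gives the size of the exponent.

**Theorem 4.** *Let $2\le N\le A^S$.*

*(i) If $A=2$, then, with absolute constants,*
$$
D=\begin{cases}\Theta(\sqrt N),&N\le S,\\ \Theta\big(\sqrt{S\log(2N/S)}\big),&N\ge S.\end{cases}
$$
*(ii) If $A\ge3$, then $\lfloor\log_AN\rfloor\le D\le\log_{A-1}N$. If also $3\le N\le(A-1)^{(1-2/A)S}$, then $D\ge\log_{A-1}N-\mathcal O_A(\log\log N)$.*

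With two actions, a bet is equally likely to win or lose against a random target. Scores then fluctuate on the scale $\sqrt S$, and the federation profits from its best client. With three or more actions, each bet loses on average.

**Remark 2** (polynomial horizons suffice for two actions). *Under the conditions of Theorem 3, with $A=2$ and $\epsilon<2^{-S-5}$, the factors $4^{-S}$ cancel and*
$$
\frac{(H/S)^D}{\mathcal O(S^4\log2S)}\ \le\ \frac{M_1(\epsilon)}{M_N(\epsilon)}\ \le\ \mathcal O(NS^4\log2S)\,H^D.
$$
*Since $N\le2^{D+1}$ (Appendix D.2), the speedup is $H^{\Theta(D)}$ up to a polynomial in $S$ as soon as $H\ge S^2$.*

**Remark 3** (which diversity helps). *The experiments of Shen et al. (2023) mix one greedy expert with the uniform policy, using a different weight at each client. In (6), choose a target that disagrees with the expert everywhere. This gives $\mathcal C(\beta)\ge(1+(A-1)H)^S$, the value for a single uniform client, for all $N$ and all weights. A gain in worst-case coverage requires clients that favor different actions.*

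### 4.3 Random clients and exploratory initial distributions

In Theorem 3 the MDP may depend on the design. One could instead draw the clients at random after the MDP is fixed.

**Proposition 1.** *Let the design be drawn from any distribution that does not depend on the MDP, and let $\delta\in(0,1)$. Put $\bar D=\sqrt{2S\ln(N/\delta)}$ if $A=2$, and $\bar D=\log_{A-1}(N/\delta)$ if $A\ge3$. There is an MDP in $\mathfrak M$ on which $C_d\ge(H/2)^{S-\bar D}$ with probability at least $1-\delta$.*

For fixed $\delta$ and $N\le A^S$, $\bar D$ has the same order as $D$ when $A=2$ and $N\ge2S^2$, and when $A\ge3$ and $N\ge A$. In these ranges, randomization improves the saving in the exponent by at most a constant factor.

Locks start from a single state. If $\rho$ is uniform on $[S]$, the bound $d^n(s,a)\ge(1-\gamma)\rho(s)\beta^n(a|s)$ used by Shen et al. gives $C_d\le SAH$ for one uniform client. Federation then has almost nothing to add to worst-case coverage.

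**Proposition 2.** *Let $H\ge S$ and $N\le A^S/2$. For every design, there is an MDP in $\mathfrak M$ with uniform $\rho$ and $C_d\ge SAH/800$.*

## 5 Numerical Example

We evaluate (6) for $S=7$, $A=2$, $H=1000$ and $N=16$. The entries below come from the formula and involve no simulation.

| Behavior policies of the 16 clients | $\mathcal C(\beta)$ |
|---|---|
| All uniform | $1.0\times10^{21}$ |
| All deterministic patterns on four states, uniform elsewhere | $1.6\times10^{10}$ |
| Hamming codewords, deterministic | $\infty$ |
| Hamming codewords, deviating with probability $1/10$ | $2.8\times10^{17}$ |
| Hamming codewords, deviating with probability $1/5001$ | $2.4\times10^{8}$ |

Every target is within distance one of a codeword of the $[7,4]$ Hamming code, so $D\ge5$. Conversely, a score above $5$ allows at most one mismatch, and two distinct targets with one mismatch each have average score at most $5$. Each word therefore scores above $5$ on at most two of the $128$ targets. Hence $D=5$, and the Hamming code is optimal in (3). The table shows that the code achieves its benefit with a small but positive rate of deviation.

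## 6 Conclusions

This paper determines how far the statistical speedup of federated offline policy optimization can go once coverage is counted. For tabular MDPs, long horizons and $N<A^S$ stationary behavior policies fixed in advance, the optimal speedup is $\Theta(H^D)$, where $D$ is a discrepancy. The horizon exponent is exact, but the constants are not. In particular, for $A\ge3$ the two sides of (7) and (8) differ by factors exponential in $S$. Function approximation and behavior policies with memory are not covered.

# Supplementary Material

## A Preliminary

### A.1 Proof of Lemma 1

We prove a stronger statement, which also allows negative odds. Fix the MDP, $\pi$ and $z$. For $x\in[0,1)^S$, define
$$
Z(x)=\sum_{k\ge0}\ \sum_{\substack{s_0,\dots,s_k\in[S]\\ s_k=z}}\rho(s_0)\prod_{i<k}Q(s_i,s_{i+1})\prod_{i\le k}x_{s_i}.
$$

**Lemma 4.** *If $h_z>0$, there is a random set $R$, with $z\in R\subseteq[S]$, that has the following property. If $o\in[0,\infty]^S$ or $o\in(-1/H,0]^S$, and $x_s=\gamma/(1+o_s)$, then*
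$$
Z(x)\ge Z(\gamma\mathbf 1)\ \mathbb E\prod_{s\in R}\frac1{1+G_so_s}.
$$

*Proof.* By continuity we may assume that $o$ is finite. Let $X=\mathrm{diag}(x)$. For $T\subseteq[S]$, let $\Delta_T(x)$ be the principal minor of $I-XQ$ on $T$, with $\Delta_\emptyset=1$. We have $Z(x)=x_z\sum_s\rho(s)(I-XQ)^{-1}(s,z)$.

Apply Cramer's rule, and group the terms of each cofactor by their path from $s$ to $z$. This gives
$$
Z(x)=\sum_\omega\alpha_\omega f_\omega(x),\qquad f_\omega(x)=\frac{\Delta_{[S]\setminus\omega}(x)}{\Delta_{[S]}(x)}\prod_{s\in\omega}x_s. \tag{9}
$$
Here $\omega$ ranges over self-avoiding paths that end at $z$, including the one-point path, and $\alpha_\omega=\rho(\omega_0)\prod_iQ(\omega_i,\omega_{i+1})\ge0$.

The row sums of $XQ$ are below one, so
$$
-\ln\Delta_T(x)=\sum_{k\ge1}\tfrac1k\,\mathrm{tr}\big(((XQ)_{T\times T})^k\big).
$$
This is a sum over closed walks inside $T$. Therefore $F_\omega=\ln(\Delta_{[S]\setminus\omega}/\Delta_{[S]})$ is a sum over the closed walks that meet $\omega$. In particular, it is a power series in $x$ with nonnegative coefficients.

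Let $x^{(s)}$ equal $x_s$ in coordinate $s$ and $\gamma$ elsewhere. The inequality $\prod_sy_s-1\ge\sum_s(y_s-1)$ holds when all $y_s\in[0,1]$, and also when all $y_s\ge1$. Apply it to each monomial $\prod_sx_s^{k_s}$ of $F_\omega$, with $y_s=(x_s/\gamma)^{k_s}$. We obtain
$$
F_\omega(x)-F_\omega(\gamma\mathbf 1)\ge\sum_s\big(F_\omega(x^{(s)})-F_\omega(\gamma\mathbf 1)\big),
$$
and hence
$$
\frac{f_\omega(x)}{f_\omega(\gamma\mathbf 1)}\ge\prod_{s=1}^S\frac{f_\omega(x^{(s)})}{f_\omega(\gamma\mathbf 1)}. \tag{10}
$$

We now compute these factors. For $s\in T$, let $G_s^T=(I-\gamma Q_{T\times T})^{-1}(s,s)\in[1,G_s]$. The minor $\Delta_T(x^{(s)})$ is affine in $x_s$. At $x_s=0$ it equals $\Delta_{T\setminus\{s\}}(\gamma\mathbf 1)=G^T_s\Delta_T(\gamma\mathbf 1)$. Thus
$$
\frac{\Delta_T(x^{(s)})}{\Delta_T(\gamma\mathbf 1)}=\frac{1+G_s^To_s}{1+o_s}.
$$
For $s\in\omega$, the factor in (10) is therefore $1/(1+G_so_s)$. For $s\notin\omega$, put $g_s=G_s^{[S]\setminus\omega}/G_s\in(0,1]$. The factor is then
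$$
\frac{1+g_sG_so_s}{1+G_so_s}=g_s+\frac{1-g_s}{1+G_so_s}.
$$

Draw $\omega$ with probability $\alpha_\omega f_\omega(\gamma\mathbf 1)/Z(\gamma\mathbf 1)$. Let $R$ contain $\omega$, and add each other state $s$ independently with probability $1-g_s$. This law does not depend on $o$, and (9) and (10) give the claim. □

To deduce Lemma 1, note that $d_\pi(z)=Z(\gamma\mathbf 1)/(\gamma H)$. Counting only the trajectories on which client $n$ has always followed $\pi$ gives $d^n(z,\pi_z)\ge Z(x)/(\gamma H)$, where $x_s=\gamma\beta^n(\pi_s|s)$. Now apply Lemma 4 with $o_s=o^n_s(\pi_s)$. □

### A.2 Proof of Lemma 2

Set
$$
\theta=1-\frac1{2S},\qquad y=1-\frac1{2SH},\qquad t_s=1+\theta(G_s-1)\in[1,H).
$$
Let $\ell=(\pi,R,t)$, where $R$ is the random set of Lemma 4. Both $\theta^S$ and $y^S$ are at least $1/2$.

For $o\ge0$ we have $1+t_so\ge\theta(1+G_so)$. Lemma 1 then gives
$$
\mathbb E\,\Phi(\ell)\le2\sum_nd^n(z,\pi_z)/d_\pi(z). \tag{11}
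$$

Next apply Lemma 4 with $x=y\mathbf 1$, that is, with $o_s=-\theta/(Hy)\in(-1/H,0]$. Here $1+G_so_s=(1-t_s/H)/y$, so
$$
\frac{Z(y\mathbf 1)}{Z(\gamma\mathbf 1)}\ge\mathbb E\frac{y^{|R|}}{h(\ell)}\ge\frac12\,\mathbb E\frac1{h(\ell)}.
$$
Let $\tau^+$ be the return time of the chain started at $z$. For $v\in(0,1)$,
$$
Z(v\mathbf 1)=\frac{v\,\mathbb E[v^{\tau_z}]}{1-\mathbb E[v^{\tau^+}]}=\frac{v\,\mathbb E[v^{\tau_z}]}{(1-v)\,\mathbb E\sum_{0\le j<\tau^+}v^j}.
$$
The expectation in the last denominator is nondecreasing in $v$. Hence
$$
\frac{Z(y\mathbf 1)}{Z(\gamma\mathbf 1)}\le\frac1{\gamma h_z}\cdot\frac{1-\gamma}{1-y}\le\frac{4S}{h_z},\qquad\text{so}\qquad\mathbb E\frac1{h(\ell)}\le\frac{8S}{h_z}. \tag{12}
$$
A nonnegative variable exceeds twice a bound on its mean with probability less than $1/2$. Some realization of $\ell$ therefore satisfies both $\Phi(\ell)\le4\sum_nd^n(z,\pi_z)/d_\pi(z)$ and $1/h(\ell)\le16S/h_z$. □

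### A.3 Proof of Lemma 3

(i) For $t=1$ any word works, so let $t>1$. Let $c_s$ be a most likely action of $\beta^n$ at $s$, and write $o=o_s^n(c_s)$. Any other action $a$ has probability at most $\min\{1-\beta^n(c_s|s),1/2\}$, so $o^n_s(a)\ge\max\{1/o,1\}$. Define $u_s\in[0,1]$ by $t^{u_s}=\min\{t,\max\{1/o,1\}\}$. Then
$$
1+t\,o^n_s(a)\ge t^{1+u_s}\quad(a\ne c_s),\qquad 1+to\ge\max\{1,t\min\{o,1\}\}=t^{1-u_s}.
$$
Multiplying over $s$ proves (i).

(ii) Choose $n$ with $\langle w^n,\pi\rangle\ge D$, and write $w^n=(c,u)$. Under (5), the odds against the favored action are $(A-1)L^{-u_s}$. The odds against any other action are $L^{u_s}+A-2\le(A-1)L^{u_s}$. Thus
$$
Ho^n_s(\pi_s)\le\zeta_s:=BL^{-u_s\chi_s},\qquad\zeta_s\ge S,\qquad\prod_s\zeta_s\le B^SL^{-D}=S^DB^{S-D}.
$$
The first claim follows from $1+\zeta_s\le(1+1/S)\zeta_s$.

For the second, put $a_s=1-t_s/H$ on $R$ and $a_s=1$ elsewhere. Maximizing each quadratic in $a_s$ gives
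$$
\frac{h(\ell)}{\Phi_n(\ell)}\le\prod_{s=1}^Sa_s\big(1+(1-a_s)\zeta_s\big)\le\prod_{s=1}^S\frac{(1+\zeta_s)^2}{4\zeta_s}\le e^2\,4^{-S}\prod_{s=1}^S\zeta_s.\qquad\square
$$

## B Proof of Theorem 1

Let $\lambda$ be the right side of (6). Since $G_s\le H$, Lemma 1 gives $\bar d\ge\lambda d_\pi$ on $[S]\times[A]$ for every deterministic $\pi$. Every visitation measure satisfies
$$
d(\top)=\gamma H\sum_{s\in[S],a}d(s,a)\mathcal P(\top|s,a),
$$
and likewise for $\bot$. The inequality therefore extends to the terminal states. It extends to all stationary policies because their visitation measures are convex combinations of deterministic ones (Puterman, 1994, Section 6.9). Hence $\mathcal C(\beta)\le1/\lambda$.

Conversely, take a minimizing target in (6) and the lock with $R=[S]$ and all dwell times equal to $t$. By (2), its coverage constant is at least $N/\Phi(\ell)$. This tends to $1/\lambda$ as $t\uparrow H$. □

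## C Proof of Theorem 2

### C.1 Upper bound

Let $\pi$ be a deterministic policy that is optimal from every state. Define $Q$, $G_z$ and $h_z$ for this policy, and let $P$ be its transition matrix on all $S+2$ states. The mean of $m(z,\pi_z)$ is $\bar m_z=M\sum_nd^n(z,\pi_z)$.

**Concentration.** Given the state-action pairs of all samples, the next states are independent with laws $\mathcal P(\cdot|s,a)$. A frequency $\hat p$ from $m$ Bernoulli($p$) trials satisfies
$$
\mathbb P\big(m(\sqrt{\hat p}-\sqrt p)^2>x\big)\le2e^{-x}.
$$
This follows from Chernoff's bound and $\mathrm{KL}\ge\mathrm{Hel}^2$. Take $x=\iota/(S+2)$ and a union bound over the $SA(S+2)$ triples. With probability at least $1-\delta/2$, every set $\mathcal U(s,a)$ contains $\mathcal P(\cdot|s,a)$.

Also, $\mathbb P(m(z,\pi_z)<\bar m_z/2)\le e^{-\bar m_z/8}$. So with probability at least $1-\delta/2$, we have $m(z,\pi_z)\ge\bar m_z/2$ for every $z$ with $\bar m_z\ge8\iota$. We work on both events.

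**Error decomposition.** Normalize all value functions to $[0,1]$. Let $U$ solve the equation in step 4 of Algorithm 1 with the action fixed to $\pi_s$. Monotonicity of the Bellman operators gives $0\le U\le W\le V_{\hat\pi}$. Define
$$
b_s=P_s\cdot U-\min_{q\in\mathcal U(s,\pi_s)}q\cdot U\ge0.
$$
On $[S]$ we have $V_\pi-U=\gamma(I-\gamma Q)^{-1}b$. Therefore
$$
J^*-J(\hat\pi)\le\sum_{z\in[S]}h_z\,\gamma G_zb_z,\qquad\gamma G_zb_z\le V_\pi(z)-U(z)\le1. \tag{13}
$$

**Bounding the variance.** Let $\sigma_s^2=\mathrm{Var}_{P_s}(U)$. At every state, $U(s)\le(1-\gamma)+\gamma P_s\cdot U$. By convexity, $U(s)^2\le(1-\gamma)+\gamma(P_s\cdot U)^2$. In vector form,
$$
\gamma\sigma^2\le(1-\gamma)\mathbf 1-(I-\gamma P)U^2.
$$
Multiply by the nonnegative matrix $(I-\gamma P)^{-1}$ and keep the diagonal term on the left. This gives $\gamma G_z\sigma_z^2\le1$.

**Bounding one state.** Let $q$ attain the minimum in $b_z$, and put $p=P_z$ and $\eta=\mathrm{Hel}^2(p,q)$. We have the entrywise identity
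$$
p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2.
$$
Pair it with $U-p\cdot U$ and apply Cauchy–Schwarz to get $b_z\le2\sigma_z\sqrt\eta+\eta$. Hence $\gamma G_zb_z\le2\sqrt{G_z\eta}+G_z\eta$. Together with (13), this gives $\gamma G_zb_z\le3\sqrt{G_z\eta}$.

If $\bar m_z\ge8\iota$, the triangle inequality gives $\eta\le8\iota/\bar m_z$. Thus
$$
\gamma G_zb_z\le\min\Big\{1,\ 9\sqrt{G_z\iota/\bar m_z}\Big\}. \tag{14}
$$
If $\bar m_z<8\iota$, then (14) follows directly from (13).

**Passing to a lock.** For $h_z>0$, let $\ell$ be the lock of Lemma 2. By (1), $\bar m_z\ge Mh_zG_z\Phi(\ell)/(4H)$. Using $h_z\le16Sh(\ell)$ and $\iota\ge S$,
$$
h_z\gamma G_zb_z\le\min\bigg\{h_z,\ 18\sqrt{\frac{\iota Hh_z}{M\Phi(\ell)}}\bigg\}\le72\sqrt{S\iota}\ \epsilon^\star.
$$
Summing over $z$ in (13) proves (i). □

### C.2 Lower bound

Fix a lock, and abbreviate $h$, $\Phi_n$ and $\Psi$. Put $v_i=\frac12\prod_{j\ge i}(1-t_{s_j}/H)$, with $v_{k+1}=1/2$. For $|\kappa|\le1/4$, complete the lock to an MDP $\mathcal M_\kappa$ as follows.

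- Rewards vanish on $[S]$, and states outside $R$ lead to $\bot$.
- A non-target action at $s_i$ leads to $\top$ with probability $v_i/\gamma\le1/2$, and otherwise to $\bot$.
- Exiting leads to $\top$ with probability $1/2+\kappa$, and otherwise to $\bot$.

**Separation.** In $\mathcal M_0$, the values $v_i$ satisfy the Bellman equation for every action. Every policy therefore has return $v_1=h/2$. In $\mathcal M_\kappa$, a policy $\pi'$ has return $h/2+\kappa\,\xi(\pi')$, where $\xi(\pi')$ is its discounted exit probability and does not depend on $\kappa$.

The values $\xi=0$ and $\xi=h$ are both attainable. So for $\kappa>0$, the suboptimalities of any policy in $\mathcal M_\kappa$ and $\mathcal M_{-\kappa}$ sum to at least $\kappa h$.

**Information.** The law of one sample of client $n$ depends on $\kappa$ at only four outcomes.

- By (2), the two exit transitions have probabilities $\mu_n(1/2\pm\kappa)$, where $\mu_n=h\Phi_n/(\gamma H)$.
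- The transition at $\top$ has probability $h/2+\kappa h\Phi_n$.
- The transition at $\bot$ has probability $\nu_n-\kappa h\Phi_n$. Here $\nu_n\ge h/2$, because in $\mathcal M_0$ every absorption is at least as likely to occur at $\bot$ as at $\top$.

Bound the KL divergence of each sample by its $\chi^2$ divergence. The divergence between the full data sets under $\mathcal M_\kappa$ and $\mathcal M_{-\kappa}$ is then at most
$$
M\sum_n\big(32\kappa^2\mu_n+32\kappa^2h\Phi_n^2\big)\le64\kappa^2Mh\Psi/H.
$$

Choose $\kappa=\frac1{16}\min\{1,\sqrt{H/(Mh\Psi)}\}$. The divergence is at most $1/4$, so the total variation distance is below $1/2$ by Pinsker's inequality. No algorithm can have error below $\kappa h/2$ with probability $3/4$ in both MDPs. This proves (ii).

Finally, any lock with $\sqrt{Hh/(M\Phi)}>H/\sqrt M$ has $\Phi<1/H$, and hence $\Psi\le2\Phi$. If $\epsilon^\star>H/\sqrt M$, taking the supremum over these locks gives $\mathcal E\ge\epsilon^\star/(32\sqrt2)\ge\epsilon^\star/46$. The upper bound on $\mathcal E$ is (i) with $\delta=1/4$. □

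## D Analysis of the Optimal Federation

### D.1 Proof of Theorem 3

Fix a design and $t\ge1$. By Lemma 3(i) and (3), some target $\pi$ satisfies
$$
\prod_s\big(1+t\,o^n_s(\pi_s)\big)\ge t^{S-D}\qquad\text{for all }n. \tag{15}
$$
With $t=H$, Theorem 1 gives the lower bound in (7). Theorem 1 and Lemma 3(ii) give the upper bound.

For the coded design, Lemma 3(ii) also gives
$$
(\epsilon^\star)^2\le e^2\,4^{-S}S^DB^{S-D}H/M.
$$
Theorem 2(i) with $\delta=1/4$ then yields the upper bound in (8).

For the lower bound, take $t\in[1,H)$ and the lock with the target from (15), $R=[S]$, and all dwell times $t$. Since $D\le S-1$, we have $\Phi_n\le t^{D-S}\le1/t$. Hence $\Psi\le Nt^{D-S}(1+H/t)$. Let $h=(1-t/H)^S$. If $\mathcal E(\beta,M)\le\epsilon<h/32$, then Theorem 2(ii) forces
$$
M\ge\frac{H\,h\,t^{S-D}}{1024\,N(1+H/t)\,\epsilon^2}.
$$
The choice $t=H/(2S)$ has $h\ge1/2$ and gives (8) with $c_1=1/3072$. The choice $t=H/2$ has $h=2^{-S}$ and gives the bound for $\epsilon<2^{-S-5}$. □

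### D.2 Proof of Theorem 4

**Two constructions.** Put stake $1$ on the first $m\le S$ states and stake $0$ elsewhere. Listing all $A^m$ patterns gives $D\ge\lfloor\log_AN\rfloor$.

Alternatively, draw the favored actions independently and uniformly. The score of one word on a fixed target is then a sum $X_m$ of $m$ independent signs, each equal to $+1$ with probability $1/A$. A union bound over the $A^m$ relevant targets shows that
$$
N\,\mathbb P(X_m\ge k)>m\ln A\quad\Longrightarrow\quad D\ge k. \tag{16}
$$

**Two actions.** The theorem of Spencer (1985), in its standard form for rectangular real matrices (see also Gluskin, 1989), provides an absolute constant $c_0$ with the following property. Every $Y\in[-1,1]^{N\times S}$ admits $\sigma\in\{\pm1\}^S$ with
$$
\|Y\sigma\|_\infty\le\begin{cases}c_0\sqrt N,&N\le S,\\ c_0\sqrt{S\log(2N/S)},&N\ge S.\end{cases}
$$
By (4), this proves the upper bounds.

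For the lower bounds, we have $\mathbb EX_b^2=b$ and $\mathbb EX_b^4\le3b^2$. Symmetry and the Paley–Zygmund inequality give $\mathbb P(X_b\ge\sqrt b/2)\ge3/32>1/11$. Apply (16) to $j$ independent blocks of length $b$:
$$
jb\le S\ \text{ and }\ N\ge11^jjb\quad\Longrightarrow\quad D\ge j\sqrt b/2.
$$
Three cases cover the range of $N$.

- If $N\ge11S$, take $j=\lfloor\log_{11}(N/S)\rfloor\in[1,S]$ and $b=\lfloor S/j\rfloor$. Then $D\ge\sqrt{jS/8}$.
- If $11\le N<11S$, take $j=1$ and $b=\lfloor N/11\rfloor$. Then $D=\Omega(\sqrt N)$.
- If $2\le N<11$, use $D\ge1$.

Each bound has the order claimed in (i).

**Three or more actions.** Let $\lambda=A-1$ and let $\pi$ be uniformly random. The function
$$
u\mapsto\mathbb E\,\lambda^{u\chi_s}=\frac{\lambda^u+\lambda^{1-u}}A
$$
is convex and equals $1$ at $u=0$ and $u=1$. Hence $\mathbb E\lambda^{\langle w,\pi\rangle}\le1$ for every word. For optimal words this gives
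$$
\lambda^D\le\mathbb E\max_n\lambda^{\langle w^n,\pi\rangle}\le N.
$$

For the sharper lower bound, let $m=Aj$. Since $j$ is a mode of $\mathrm{Bin}(m,1/A)$,
$$
\mathbb P\big(X_m=(A-2)j\big)=\lambda^{-(A-2)j}\,\mathbb P\big(\mathrm{Bin}(m,1/A)=j\big)\ge\frac{\lambda^{-(A-2)j}}{m+1}.
$$
Take the largest integer $j\ge0$ with $N>\lambda^{(A-2)j}Aj(Aj+1)\ln A$. Then $m\le\frac A{A-2}\log_\lambda N\le S$, so (16) gives $D\ge(A-2)j$. By maximality of $j$, this is at least $\log_\lambda N-\mathcal O_A(\log\log N)$. □

## E Proofs of the Propositions

### E.1 Proof of Proposition 1

Let $t=H/2$, and let $w^n$ be the random words given by Lemma 3(i). Draw $\pi$ uniformly and independently of the design. Then $\mathbb P(\langle w^n,\pi\rangle>\bar D)\le\delta/N$. For $A=2$ this is Hoeffding's inequality. For $A\ge3$ it is Markov's inequality applied to $(A-1)^{\langle w^n,\pi\rangle}$, whose mean is at most $1$ by Appendix D.2.

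By a union bound and averaging over $\pi$, some fixed target has all scores at most $\bar D$ with probability at least $1-\delta$. Consider the lock with this target, $R=[S]$ and dwell times $t$. On that event, (2) gives $C_d\ge N/\Phi\ge t^{S-\bar D}$. □

### E.2 Proof of Proposition 2

For a target $\pi$, define an MDP with uniform $\rho$ as follows. At a state $j\ge2$, the target action moves to $j-1$. At state $1$, it jumps to $j$ with probability $\nu_j$, where $\sum_{i\ge j}\nu_i=(3/4)^{j-1}$ for $j\in[S]$. All other actions lead to $\bot$.

For client $n$, put $\varphi_j=\prod_{i\le j}\beta^n(\pi_i|i)$. Summing over successive uses of the target action at state $1$ gives
$$
d^n(1,\pi_1)=\frac1{SH}\cdot\frac{\sum_j\gamma^{j-1}\varphi_j}{1-\sum_j\nu_j\gamma^j\varphi_j}. \tag{17}
$$
For the policy $\pi$ itself, all $\varphi_j=1$. Since $H\ge S$, we have $\gamma^{j-1}\ge1/e$. The last denominator is at most $\sum_j\nu_jj/H\le4/H$. Hence $d_\pi(1,\pi_1)\ge1/(4e)$.

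Let $K_n$ be the number of indices $j$ with $\varphi_j>1/2$. The sequence $\varphi_j$ is nonincreasing. So if $K_n<S$, the last denominator in (17) is at least $\frac12(3/4)^{K_n}$.

Now draw $\pi$ uniformly. At most one prefix of length $k$ has $\varphi_k>1/2$, so $\mathbb P(K_n\ge k)\le A^{-k}$. Given any prefix of length $k$, the expectation of $\sum_j\varphi_j$ is at most $k+1/(A-1)$. Therefore
$$
\mathbb E\big[d^n(1,\pi_1)\mathbf 1\{K_n<S\}\big]\le\frac2{SH}\sum_{k\ge0}\Big(\frac4{3A}\Big)^k\Big(k+\frac1{A-1}\Big)\le\frac{36}{SAH}.
$$
With probability at least $1-N/A^S\ge1/2$, every client has $K_n<S$. Some target therefore has $\bar d(1,\pi_1)\le72/(SAH)$. For this target, $C_d\ge SAH/(288e)\ge SAH/800$. □
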